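# Exact Extrapolation Functions for Nonparametric Regression with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonparametric regression with a normally mismeasured covariate, this paper determines when the extrapolation step of the SIMEX and EX algorithms can be exact. We consider every extrapolant that is semialgebraic in finitely many parameters, with arbitrary dependence on the extrapolation variable. An exact one exists if and only if the covariate has density $P\phi$ and the regression function is $R/P$, where $\phi$ is a normal density and $P,R$ are polynomials. No condition is imposed on the law of the covariate. The smallest exact rational extrapolant then has degree $\max(\deg P,\deg R)$, and it yields a root-$n$ consistent estimator. In every other model, for almost every grid, every semialgebraic rule that makes use of the added noise is inconsistent at almost every point. The models suited to the standard extrapolants are also identified.

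## 1. Introduction

The simulation extrapolation (SIMEX) procedure of Cook and Stefanski (1994) corrects for measurement error by adding more of it. A naive estimate is recomputed after the error variance has been multiplied by $1+\lambda$. A parametric curve in $\lambda$, called the extrapolant, is fitted to the results and evaluated at $\lambda=-1$. The usual extrapolants are the polynomials and the function $a+b/(c+\lambda)$. The large sample theory, as in Carroll et al. (1996), gives consistency when the extrapolant is exact, that is, when it contains the limiting curve.

Carroll et al. (1999) and Staudenmayer and Ruppert (2004) applied SIMEX to the nonparametric model
$$Y=g(X)+\varepsilon,\qquad Z=X+U,\qquad U\sim N(0,\sigma_u^2).$$
Song, Ayub and Shi (2021) removed the simulation step and called the result the EX algorithm. They showed that its limiting curve, the extrapolation function, is
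$$\Gamma(x;\lambda)=\frac{E\big[g(X)\,\phi(x;X,(1+\lambda)\sigma_u^2)\big]}{E\,\phi(x;X,(1+\lambda)\sigma_u^2)},\qquad \lambda>-1,\tag{1.1}$$
where $\phi(\cdot;\mu,v)$ is the $N(\mu,v)$ density. They obtained the usual extrapolants as approximations to (1.1), and pointed out that $\Gamma$ is unknown whenever $g$ is. That leaves open whether $\Gamma$ can have a known *form*. The extrapolant is fitted separately at each $x$, so its parameters are arbitrary functions of $x$, and these might absorb an arbitrary $g$. We therefore ask: for which laws of $X$ and which functions $g$ does an exact extrapolant exist?

The closest results we know concern $g(x)=x$. Alghamdi and Calmon (2021) proved that $E(X\mid Z)$ is a polynomial in $Z$ only if $X$ is normal or constant. Akyol et al. (2012) characterized normality through linearity at two noise levels. Under a tail condition, Zhang (2026) characterized it through analyticity of the minimum mean squared error at zero signal-to-noise ratio. In our question $g$ is arbitrary, and neither the dependence on $x$ nor the dependence on $\lambda$ is prescribed. To our knowledge, the SIMEX literature contains examples of exact extrapolants but no characterization. This paper gives one for all extrapolants that are semialgebraic in their parameters, and derives its consequences for the EX estimator.

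## 2. Motivating Examples

Throughout this section, $\rho=1/\{1+(1+\lambda)\sigma_u^2\}$.

### 2.1. Quadratic regression with a normal covariate

If $X\sim N(0,1)$, then $\Gamma(x;\lambda)$ is the mean of $g$ under $N(\rho x,1-\rho)$. For $g(x)=x^2$ this gives $\Gamma(x;\lambda)=\rho^2x^2+1-\rho$. A quadratic in $\rho$ is thus exact, but a quadratic in $\lambda$ is not. For $\sigma_u^2=0.25$, the quadratic through $\lambda=0,1,2$ extrapolates to about $0.913x^2+0.029$.

### 2.2. Linear regression with a bimodal covariate

Normality of $X$ is not necessary. If $X$ has density $x^2\phi(x;0,1)$ and $g(x)=x$, then
$$\Gamma(x;\lambda)=\rho x\,\frac{\rho^2x^2+3(1-\rho)}{\rho^2x^2+1-\rho}.$$
A rational extrapolant of degree three in $\lambda$ is exact.

### 2.3. Exponential regression with a normal covariate

If $X\sim N(0,1)$ and $g(x)=e^x$, then
$$\Gamma(x;\lambda)=\exp\{1/2+\rho(x-1/2)\}.\tag{2.1}$$
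The curves belonging to rationally independent values of $\rho$ satisfy no polynomial relation. We shall see that such independence is the general situation, and that the first two examples represent all the exceptions.

## 3. Characterization of Exact Extrapolation Functions

The following regularity conditions are used. The second concerns the bandwidth $h$ and is needed only in Section 4.

- **C1.** $\sigma_u>0$, $U$ is independent of $(X,\varepsilon)$, $E(\varepsilon\mid X)=0$, $EY^2<\infty$, and $g(X)$ is not almost surely constant.
- **C2.** $h\to0$ and $nh\to\infty$ as $n\to\infty$.

The covariate is univariate. It need not have a density or any moment, and $g$ need not be continuous.

Fix an interval $\Lambda\subset[0,\infty)$ of positive length. An *extrapolant* is a function $G(\lambda,\theta)$ of $\lambda\in\Lambda$ and $\theta\in\mathbb R^q$. It is *exact at $x$* if $\Gamma(x;\cdot)=G(\cdot,\theta)$ on $\Lambda$ for some $\theta$, which may depend on $x$.

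An extrapolant is *semialgebraic* if, for each fixed $\lambda$, the graph of $G(\lambda,\cdot)$ is a finite union of sets defined by finitely many polynomial equations and inequalities. This class contains all linear combinations $\sum_j\theta_j\psi_j(\lambda)$ of arbitrary functions $\psi_j$, all ratios of such combinations, and all splines with a bounded degree and number of free knots. The extrapolant may be chosen with full knowledge of the model.

**Definition.** The model is a *Hermite model of order $d$* if $X$ has a density $f_X$ and, almost everywhere,
$$f_X(x)=P(x)\phi(x;\mu,v),\qquad g(x)=\frac{R(x)}{P(x)},$$
where $v>0$ and $P,R$ are real polynomials with $\max(\deg P,\deg R)=d$. We then take $g=R/P$ wherever $P\neq0$.

Densities of this form are familiar from Gallant and Nychka (1987). For a Hermite model, let $\rho=v/\{v+(1+\lambda)\sigma_u^2\}$, let $V\sim N(0,1)$, and put
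$$P_x(\rho)=E\,P\big(\mu+\rho(x-\mu)+\sqrt{v(1-\rho)}\,V\big).$$
Define $R_x(\rho)$ in the same way. Both are polynomials in $(x,\rho)$. Multiplying the normal densities in (1.1) gives
$$\Gamma(x;\lambda)=\frac{R_x(\rho)}{P_x(\rho)},\qquad P_x(0)=1,\quad P_x(1)=P(x),\quad R_x(1)=R(x).\tag{3.1}$$

The main theorem says that there are no other examples. For a set $\mathcal B$ of real analytic functions on $\mathbb R$, we write $\mathbb R(\mathcal B)$ for the field they generate.

**Theorem 3.1.** *Under C1, the following are equivalent.*

(i) *Some semialgebraic extrapolant is exact on a set of $x$-values that has an accumulation point in $\mathbb R$.*

(ii) *The model is a Hermite model.*

(iii) *For some $d$, the function $\Gamma(x;\cdot)$ is rational of degree at most $d$ for every $x$.*

(iv) *There is a countable set $\mathcal B$ of real analytic functions on $\mathbb R$ such that $\Gamma(\cdot;\lambda)$ is algebraic over $\mathbb R(\mathcal B)$ for uncountably many $\lambda$.*

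Exactness on an arbitrarily short interval of $x$-values therefore makes both $g$ and the law of $X$ parametric on the whole line. If $X$ is bounded on one side, discrete, or heavy tailed, no semialgebraic extrapolant is exact on an interval, whatever $g$ may be.

The substance of the theorem is the implication from (iv) to (ii). The proof first transfers the algebraic relation from $\Gamma$ to the conditional mean of $X$, which solves Burgers' equation. As $\lambda\to\infty$, this solution is shown to be algebraic in $x$ up to errors smaller than every power of $1/\lambda$. Algebraic solutions of Burgers' equation can be classified. Positivity of the law of $X$ then shows that all its moments exist, and these moments determine it.

The next theorem identifies the models that suit each standard extrapolant.

**Theorem 3.2.** *Assume C1, and let $S\subset\mathbb R$ have an accumulation point.*

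(a) *There is at most one $x$ for which $\Gamma(x;\cdot)$ is a polynomial.*

(b) *$\Gamma(x;\cdot)$ is rational of degree at most $d$ for all $x\in S$ if and only if the model is a Hermite model of order at most $d$. In particular, $a+b/(c+\lambda)$ is exact on $S$ if and only if $X$ is normal and $g$ is linear.*

(c) *Some extrapolant $\sum_{j=1}^q\theta_j\psi_j(\lambda)$ is exact on $S$ if and only if $X$ is normal and $g$ is a polynomial. One may then take the basis $1,\rho,\dots,\rho^{\deg g}$.*

The exceptional point in (a) occurs at $x=0$ when $X$ is symmetric and $g$ is odd. For normal $X$ and polynomial $g$, Section 7.1 of Song et al. (2021) takes the extrapolation function to be a polynomial in $\lambda$. Parts (a) and (c) show that it is instead a polynomial in $\rho$.

## 4. Asymptotic Theory of the EX Algorithm on a Fixed Grid

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be a random sample. Put $r=h^2/(h^2+\lambda\sigma_u^2)$ and
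$$A_{nj}=\frac1n\sum_{i=1}^n(Z_i-x)^j\phi(x;Z_i,h^2+\lambda\sigma_u^2),\qquad B_{nj}=\frac1n\sum_{i=1}^nY_i(Z_i-x)^j\phi(x;Z_i,h^2+\lambda\sigma_u^2).$$
The EX algorithm extrapolates the curve
$$\hat g_n(x;\lambda)=\frac{(rA_{n2}+\lambda\sigma_u^2A_{n0})B_{n0}-rA_{n1}B_{n1}}{(rA_{n2}+\lambda\sigma_u^2A_{n0})A_{n0}-rA_{n1}^2}.\tag{4.1}$$

An inexact extrapolant might still give the correct value at $\lambda=-1$, so consistency needs a separate argument. A *grid* is a vector $\boldsymbol\lambda\in(0,\infty)^K$, to which we add $\lambda_0=0$. A *rule* is a semialgebraic function $\Psi(y_0,\dots,y_K)$ on $\mathbb R^{K+1}$. It defines the estimator
$$\hat g_{\rm EX}(x)=\Psi\big(\hat g_n(x;\lambda_0),\dots,\hat g_n(x;\lambda_K)\big).$$
Least squares fitting of any extrapolant listed in Section 3 gives a rule, provided degenerate fits are resolved semialgebraically.

Write $\boldsymbol\Gamma(x)=(\Gamma(x;\lambda_0),\dots,\Gamma(x;\lambda_K))$. Call $\Psi$ *active* at a point if there is no neighbourhood of that point on which $\Psi$ depends only on the naive estimate $y_0$.

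**Theorem 4.1.** *Assume C1 and C2, and fix $K\geq1$.*

(a) *Suppose the model is not a Hermite model. Then there is a Lebesgue null set $\mathcal N\subset(0,\infty)^K$ such that, for every grid outside $\mathcal N$ and every rule $\Psi$, the set*
$$\{x:\ \Psi\text{ is active at }\boldsymbol\Gamma(x)\text{ and }\hat g_{\rm EX}(x)\to g(x)\text{ in probability}\}$$
*has Lebesgue measure zero.*

(b) *For the linear rules $\sum_k\omega_ky_k$, the same conclusion holds unless $X$ is normal and $g$ is a polynomial.*

The set $\mathcal N$ does not depend on the rule. The rule may therefore be tailored to the grid, to $g$ and to the law of $X$.

For Hermite models, Theorem 3.2(b) suggests the following procedure.

> **Rational EX Algorithm of Order $d$**
>
> (1) Compute $\hat g_n(x;\lambda_k)$ at distinct positive values $\lambda_1,\dots,\lambda_{2d+1}$.
>
> (2) Interpolate these values by a rational function of degree at most $d$, and let $\hat g_{\rm REX}(x)$ be its value at $-1$.

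Let $\rho_k$ be the value of $\rho$ at $\lambda_k$, and denote
$$\eta_\lambda=\frac{\{Y-\Gamma(x;\lambda)\}\,\phi(x;Z,\lambda\sigma_u^2)}{E\,\phi(x;Z,\lambda\sigma_u^2)},\qquad \omega_k=\left\{\frac{P_x(\rho_k)}{\rho_k^{\,d}P(x)}\right\}^2\prod_{j\ne k}\frac{1+\lambda_j}{\lambda_j-\lambda_k}.$$

**Theorem 4.2.** *Assume C1, C2 and $nh^4\to0$, and let the model be a Hermite model of order $d$. For all but finitely many $x$, the estimator $\hat g_{\rm REX}(x)$ is well defined with probability tending to one, and*
$$\sqrt n\,\{\hat g_{\rm REX}(x)-g(x)\}\Longrightarrow N\Big(0,\ E\Big[\sum_{k=1}^{2d+1}\omega_k\eta_{\lambda_k}\Big]^2\Big).$$

## 5. Discussion

Assuming an exact semialgebraic extrapolant amounts to assuming a parametric model. For example, Song et al. (2021) simulate a normal covariate with $g(x)=x^2$, $e^x$ and $x\sin x$. The first design is a Hermite model of order two. The other two admit no exact semialgebraic extrapolant.

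The example in Section 2.3 shows that two restrictions in our theorems cannot be dropped. First, by (2.1), the transcendental extrapolant $\exp\{a+b/(c+\lambda)\}$ is exact there. Second, $g=e^{1/2}(e^{-1/2}\Gamma)^{1/\rho}$, which is a semialgebraic rule whenever $\rho$ is rational. The null set $\mathcal N$ can thus be dense, and Theorem 4.1 makes no claim about any particular grid.

Our results concern a fixed grid and a fixed error variance. They are compatible with the bias reduction that inexact extrapolants achieve when $\sigma_u$ is small. A multivariate classification would have to take a different form, since an independent covariate that does not enter $g$ may have any law. We leave that case open.

## 6. Appendix

Put $s=1/\{(1+\lambda)\sigma_u^2\}$ and
$$F(\xi,s)=Ee^{\xi X-sX^2/2},\qquad F_g(\xi,s)=E\big[g(X)e^{\xi X-sX^2/2}\big],\qquad H=\frac{F_g}{F},\qquad M=\frac{\partial_\xi F}{F}.$$
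The functions $F$ and $F_g$ are holomorphic for $\xi\in\mathbb C$ and $\operatorname{Re}s>0$. Both are annihilated by $\partial_s+\frac12\partial_\xi^2$. Hence
$$H_s=-\tfrac12H_{\xi\xi}-MH_\xi,\qquad M_s=-\tfrac12M_{\xi\xi}-MM_\xi.\tag{6.1}$$
The second identity is Burgers' equation, obtained as in Hopf (1950).

The functions $\gamma(x,s)=H(sx,s)$ and $m(x,s)=M(sx,s)$ are real analytic on $\mathbb R\times(0,\infty)$, and $\gamma(x,s)=\Gamma(x;\lambda)$. No curve $\gamma(\cdot,s)$ is constant. Indeed, $F_g(\cdot,s)=cF(\cdot,s)$ would give $g(X)=c$ almost surely, by uniqueness of Fourier transforms.

The proof of Theorem 3.1 rests on four lemmas.

**Lemma 6.1.** *Suppose (iv) holds. Then each of $w=\gamma$ and $w=m$ satisfies an identity*
$$\sum_{j=1}^J\sum_{l=0}^L\psi_{jl}(s)\,b_j(x)\,w(x,s)^l=0\qquad\text{on }\mathbb R\times(0,\infty),\tag{6.2}$$
*where the $b_j$ are real analytic and linearly independent, and the $\psi_{jl}$ are real analytic and not all zero.*

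*Proof.* The algebra generated by $\mathcal B$ has a finite or countable linear basis $b_1,b_2,\dots$. So there are $J,L$ such that the functions $b_j\gamma(\cdot,s)^l$, with $j\le J$ and $l\le L$, are linearly dependent for uncountably many $s$. Their Gram matrix in $L_2[0,1]$ is analytic in $s$, so its determinant vanishes identically.

The analytic functions on $(0,\infty)$ form an integral domain. The Gram matrix therefore has a nonzero null vector $(\psi_{jl})$ with analytic entries. This gives (6.2) for $w=\gamma$ and $x\in[0,1]$, and then for all $x$ by analyticity.

Now work in the field of quotients of real analytic functions on $\mathbb R\times(0,\infty)$. Let $\mathbb S$ be the subfield generated by the functions of $x$ alone and the functions of $s$ alone. It is closed under $\partial_x$ and $\partial_s$. Differentiating minimal polynomials shows that the field of elements algebraic over $\mathbb S$ is also closed under these derivatives. That field contains $\gamma$. By (6.1),
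$$m=x-\frac{s\gamma_s+\gamma_{xx}/(2s)}{\gamma_x},$$
so it contains $m$. Clearing denominators gives (6.2) for $w=m$. ∎

Call a function of $s$ *flat* if it is $O(s^N)$ for every $N$ as $s\downarrow0$. Call it *moderate* if it is $O(s^{-N})$ for some $N$.

For a power series $W$ in $\xi$, let $\mathbf A_D(W)$ be the matrix whose $(D+1)^2$ columns are the coefficient sequences of $\xi^kW^l$, $0\le k,l\le D$. Its maximal minors all vanish exactly when $Q(\xi,W)=0$ for some nonzero polynomial $Q$ of degree at most $D$ in each variable.

**Lemma 6.2.** *Let $W$ be $H$ or $M$. The Taylor coefficients of $W(\cdot,s)$ at $0$ are moderate. If $w(x,s)=W(sx,s)$ satisfies (6.2), then for some $D\ge1$ every maximal minor of $\mathbf A_D(W(\cdot,s))$ is flat.*

*Proof.* Write $sxX-sX^2/2=\zeta X_s-X_s^2/2$, where $\zeta=\sqrt s\,x$ and $X_s=\sqrt s\,X$. By bounded convergence, $F(sx,s)\to1$ uniformly over complex $|\zeta|\le1$. On this disc we also have $|F_g(sx,s)|\le C$ and $|\partial_\xi F(sx,s)|\le Cs^{-1/2}$. Thus, for small $s$, the function $w(\cdot,s)$ is holomorphic on the disc and
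$$|w(x,s)|\le Cs^{-1/2}\qquad(x\in\mathbb C,\ |x|\le s^{-1/2}).\tag{6.3}$$
Cauchy's estimates give the first claim.

The $\mathbb R[x]$-module generated by $b_1,\dots,b_J$ is finitely generated and torsion free, so it has a basis $e_1,\dots,e_p$. The minors are continuous in $s$, so we may ignore the isolated values of $s$ at which all $\psi_{jl}$ vanish. At the other values, normalize $(\psi_{jl}(s))$ to unit length. Then (6.2) becomes
$$\sum_{i=1}^pe_i(x)\,Q_i\big(x,w(x,s);s\big)=0.$$
Here each $Q_i(x,y;s)$ is a polynomial of degree at most some fixed $D\geq 1$ in each of $x$ and $y$. The joint coefficient vector of the $Q_i$ is the image of $(\psi_{jl}(s))$ under a fixed injective linear map. Its norm is therefore bounded above and away from zero.

Expand $Q_i(x,w(x,s);s)=\sum_j\Phi_{ij}(s)x^j$. By (6.3), $|\Phi_{ij}(s)|\le Cs^{j/2-D}$. Hence, for every $N$,
$$\sup_{0\le x\le1}\Big|\sum_{i=1}^p\sum_{j<N}\Phi_{ij}(s)\,x^je_i(x)\Big|=O(s^{N/2-D}).$$
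The finitely many functions $x^je_i(x)$ in this sum are linearly independent on $[0,1]$. So $\Phi_{ij}(s)=O(s^{N/2-D})$ for every $j<N$. Since $N$ is arbitrary, every $\Phi_{ij}$ is flat.

For each $s\le1$, choose the $Q_i$ with the largest coefficient norm, and let $c(s)$ be the coefficient vector of $Q_i(\xi/s,y;s)$. Then $\|c(s)\|$ is bounded away from zero. The $j$th entry of $\mathbf A_D(W)c(s)$ is $s^{-j}\Phi_{ij}(s)$, which is flat. Any maximal square submatrix $A$ has moderate entries and satisfies $(\det A)\,c=\operatorname{adj}(A)Ac$. Thus $\det A$ is flat. ∎

The next lemma classifies the algebraic solutions of Burgers' equation over an arbitrary differential field. Its local computation is the usual singularity analysis of that equation; see Choodnovsky and Choodnovsky (1977) and Weiss et al. (1983).

**Lemma 6.3.** *Let $\mathbb K$ be an algebraically closed field of characteristic zero with a derivation $\delta$, acting coefficientwise on $\mathbb K[[\xi]]$. Suppose $W\in\mathbb K[[\xi]]$ satisfies*
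$$\delta W=-\tfrac12W''-WW'\tag{6.4}$$
*and $Q(\xi,W)=0$, where $Q\neq0$ is a polynomial of degree at most $D$ in $\xi$. Then there are $\alpha,\beta,\zeta_1,\dots,\zeta_D\in\mathbb K$ such that*
$$W=\alpha\xi+\beta-\sum_{i=1}^D\frac{\zeta_i}{1-\zeta_i\xi}.$$

*Proof.* Derivations extend uniquely to algebraic extensions in characteristic zero. So every Puiseux expansion of the algebraic function $W$ at a point $z\in\mathbb K$ satisfies (6.4), with
$$\delta\{c(\xi-z)^\kappa\}=(\delta c)(\xi-z)^\kappa-\kappa c\,(\delta z)(\xi-z)^{\kappa-1}.$$

Suppose an expansion has leading term $c(\xi-z)^\kappa$ with $\kappa<0$. The leading exponents of $W''$ and $WW'$ are $\kappa-2$ and $2\kappa-1$. Both are smaller than every exponent in $\delta W$, so these two terms must cancel. This forces $\kappa=-1$ and $c=1$. Thus every expansion is $\epsilon(\xi-z)^{-1}$ plus terms with exponents greater than $-1$, where $\epsilon\in\{0,1\}$.

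Suppose next that $c(\xi-z)^\kappa$ is the first nonzero term with a noninteger exponent. Comparing coefficients of $(\xi-z)^{\kappa-2}$ in (6.4) gives
$$c(\kappa-1)(\kappa/2+\epsilon)=0,$$
which is impossible. Hence the extension $\mathbb K(\xi,W)/\mathbb K(\xi)$ is unramified except possibly over infinity. If its degree is $k$, the Riemann–Hurwitz formula gives $-2\le-2k+(k-1)$. So $k=1$.

We have shown that $W$ is rational and that its finite poles are simple with residue one. None is at $0$, because $W$ is a power series. There are at most $D$ of them, because the denominator of $W$ divides the leading coefficient of $Q(\xi,\cdot)$. If the polynomial part of $W$ had degree $j\ge2$, then $WW'$ would have degree $2j-1$ at infinity, while the other terms of (6.4) would have degree at most $j$. So the polynomial part is $\alpha\xi+\beta$. Take the $\zeta_i$ to be the reciprocals of the poles, completed by zeros. ∎

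To apply this lemma we work with moderate functions modulo flat ones, a device familiar from Colombeau (1984).

**Lemma 6.4.** *If all maximal minors of $\mathbf A_D(M(\cdot,s))$ are flat, then*
$$Ee^{\xi X}=\Pi(\xi)\,e^{\mu\xi+v\xi^2/2}\qquad(\xi\in\mathbb C)\tag{6.5}$$
*for some real polynomial $\Pi$, some $\mu\in\mathbb R$ and some $v>0$.*

*Proof.* Write $M(\xi,s)=\sum_{k\ge1}a_k(s)\xi^{k-1}$. Then $(k-1)!\,a_k(s)$ is the $k$th cumulant of the law of $X$ reweighted by $e^{-sX^2/2}$.

*Step 1: identities up to flat errors.* Let $\mathcal R=\mathbb C[T_1,T_2,\dots]$. Define a $\mathbb C$-linear derivation $\delta$ of $\mathcal R$ by requiring $\sum_kT_k\xi^{k-1}$ to satisfy (6.4). For $p\in\mathcal R$, write $p(s)$ for its value at $T_k=a_k(s)$. Every $p(s)$ is moderate, and $(\delta p)(s)=p'(s)$ by (6.1).

The set $\mathcal J=\{p:\ p(s)\text{ is flat}\}$ is a proper radical ideal. It is also closed under $\delta$. To see this, let $p\in\mathcal J$ and $p''(s)=O(s^{-b})$ with $b\ge0$. Taylor's formula with step $s^{N+b}$ gives
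$$|p'(s)|\le s^{-N-b}\,|p(s+s^{N+b})-p(s)|+O(s^N)=O(s^N).$$

A radical differential ideal is an intersection of prime differential ideals (Kaplansky, 1957, Theorem 2.1). Let $\mathfrak p\supset\mathcal J$ be one of these. Let $\mathbb K$ be the algebraic closure of the fraction field of $\mathcal R/\mathfrak p$, with $\delta$ extended to it. The minors in the hypothesis belong to $\mathcal J$, so Lemma 6.3 applies to the image of $\sum_kT_k\xi^{k-1}$ in $\mathbb K[[\xi]]$. For some $\zeta\in\mathbb K^D$, the image of $T_k$ is therefore
$$\pi_k(\zeta)=-\sum_{i=1}^D\zeta_i^k,\qquad k\ge3.$$
This holds for every $\mathfrak p$. Regarding $\zeta_1,\dots,\zeta_D$ now as indeterminates, we conclude that
$$p(\pi_3,\pi_4,\dots)=0\text{ in }\mathbb C[\zeta]\quad\Longrightarrow\quad p\big(a_3(s),a_4(s),\dots\big)\text{ is flat}.\tag{6.6}$$

*Step 2: all moments are finite.* By Vandermonde's determinant, the only common zero of $\pi_3,\dots,\pi_{D+2}$ in $\mathbb C^D$ is the origin. By the Nullstellensatz, the ideal generated by these homogeneous polynomials contains all monomials of large degree. Induction on the degree shows that $\mathbb C[\zeta]$ is a finite module over $\mathbb C[\pi_3,\dots,\pi_{D+2}]$.

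Each $\pi_k$, $k\geq3$, thus satisfies a monic equation over this subring, say of degree $t$. Taking its homogeneous part of degree $kt$ and using (6.6), we find that
$$a_k^t+\sum_{i=1}^tC_i(a_3,\dots,a_{D+2})\,a_k^{t-i}\quad\text{is flat}.\tag{6.7}$$
Here $C_i$ is a polynomial that is homogeneous of weight $ki$ when $a_j$ is given weight $j$.

Suppose $EX^k=\infty$ for some even $k>D+2$. Let $\nu_j(s)$ be the $j$th moment of the reweighted law, and put $\ell=\nu_k(s)^{1/k}$. By monotone convergence, $\ell\to\infty$ as $s\downarrow0$. For $1\le j<k$, any $u>0$ and small $s$, Hölder's inequality gives
$$|\nu_j(s)|\le u^j+\{2\Pr(|X|>u)\}^{1-j/k}\,\ell^j.$$
Hence $\nu_j=o(\ell^j)$. The formulas for cumulants in terms of moments now give $a_j=o(\ell^j)$ for $j<k$, and $a_k\sim\ell^k/(k-1)!$. The expression in (6.7) then tends to infinity, a contradiction. So $X$ has all moments, and $a_k(s)\to a_k(0)$, where $(k-1)!\,a_k(0)$ is the $k$th cumulant of $X$.

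*Step 3: identification of the law.* By (6.6), the assignment $\pi_k\mapsto a_k(0)$ defines a $\mathbb C$-algebra homomorphism from $\mathbb C[\pi_3,\pi_4,\dots]$ to $\mathbb C$. A homomorphism into an algebraically closed field extends to any integral extension (Atiyah and Macdonald, 1969, Chapter 5). So there is $\zeta\in\mathbb C^D$ with $a_k(0)=\pi_k(\zeta)$ for all $k\ge3$.

This proves (6.5) as an identity of formal power series, with $\Pi(\xi)=\prod_i(1-\zeta_i\xi)$ and complex $\mu,v$. The right side is entire. Hence $E\cosh(\xi X)<\infty$ for all real $\xi$, and (6.5) holds on $\mathbb C$.

The logarithmic derivative of (6.5) is a real rational function with polynomial part $\mu+v\xi$. So $\mu$, $v$ and $\Pi$ are real. Boundedness on the imaginary axis forces either $v>0$, or $v=0$ and $\Pi=1$. The latter makes $X$ constant, which C1 excludes. ∎

We shall use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2).

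- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- A semialgebraic image of $\mathbb R^q$ in $\mathbb R^{q+1}$ has empty interior.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic function is continuous outside such a zero set.

*Proof of Theorem 3.1.* By (3.1), (ii) implies (iii), and (iii) clearly implies (i).

Assume (i), with exactness on a set $S$, and take any $\lambda_1,\dots,\lambda_{q+1}\in\Lambda$. The vectors $(\Gamma(x;\lambda_k))_{k}$, $x\in S$, lie in a semialgebraic image of $\mathbb R^q$. They therefore satisfy a nonzero polynomial equation, which extends to all $x$ by analyticity. So any $q+1$ of the curves $\Gamma(\cdot;\lambda)$, $\lambda\in\Lambda$, are algebraically dependent. A maximal algebraically independent subfamily is then finite, and it serves as $\mathcal B$ in (iv).

Assume (iv). Lemmas 6.1, 6.2 and 6.4 give (6.5). Fourier inversion shows that $X$ has density $P\phi(\cdot;\mu,v)$ for a real polynomial $P$. By the Cauchy–Schwarz inequality, $F_g(\cdot,0)$ is entire. By dominated convergence, the Taylor coefficients of $H(\cdot,s)$ tend to those of $H(\cdot,0)$.

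Lemmas 6.1 and 6.2, now applied to $H$, show that all maximal minors of some $\mathbf A_D(H(\cdot,0))$ vanish. Thus $H(\cdot,0)$ is algebraic. It is also meromorphic on $\mathbb C$, so it is rational. Consequently
$$F_g(\xi,0)\,e^{-\mu\xi-v\xi^2/2}=H(\xi,0)\,\Pi(\xi)$$
is both entire and rational, hence a polynomial. Fourier inversion gives $gP=R$ almost everywhere for a real polynomial $R$. This is (ii). ∎

To find the exact degree of the extrapolation function, we must rule out cancellation in (3.1). Let $\mathrm{He}_k(\xi)=E(\xi+\mathrm iV)^k$ be the $k$th Hermite polynomial. Schur (1929, 1931) proved that $\mathrm{He}_k$ is irreducible over $\mathbb Q$ for even $k\ge4$, and that $\mathrm{He}_k(\xi)/\xi$ is irreducible over $\mathbb Q$ for odd $k\ge3$. These monic polynomials are distinct, since their second nonzero coefficients are $-\binom k2$. Also $\mathrm{He}_2=(\xi-1)(\xi+1)$. It follows that distinct Hermite polynomials have no common nonzero root.

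**Lemma 6.5.** *In a Hermite model satisfying C1, the polynomials $P_x(\rho)$ and $R_x(\rho)$ have only finitely many common zeros $(x,\rho)\in\mathbb C^2$. For $x\ne\mu$, their degrees in $\rho$ are $\deg P$ and $\deg R$.*

*Proof.* Put $\tilde P(\xi,\tau)=EP(\mu+\xi+\sqrt\tau\,V)$, and define $\tilde R$ likewise. Then $P_x(\rho)$ and $R_x(\rho)$ are their values at
$$\xi=\rho(x-\mu),\qquad\tau=v(1-\rho).\tag{6.8}$$
Give $\xi$ weight one and $\tau$ weight two. If $k=\deg P$, the part of $\tilde P$ of highest weight is a nonzero multiple of
$$u_k(\xi,\tau)=E(\xi+\sqrt\tau\,V)^k=\xi^k+\tbinom k2\xi^{k-2}\tau+\cdots.$$
The analogous statement holds for $\tilde R$. This proves the claim about degrees.

We next show that $\tilde P$ and $\tilde R$ are coprime. By C1, $R$ is not a constant multiple of $P$. After subtracting such a multiple, we may assume that $R\ne0$ has degree $l\ne k$. Suppose there is a nonconstant common factor. Its part of highest weight divides both $u_k$ and $u_l$, and it contains a positive pure power of $\xi$ because $u_k$ contains $\xi^k$. Setting $\tau=-1$ gives a common root of $\mathrm{He}_k$ and $\mathrm{He}_l$. This root must be zero. But $k$ is even because $P\ge0$, so $\mathrm{He}_k(0)\ne0$, a contradiction.

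Coprime polynomials in two variables have finitely many common zeros. The map (6.8) is injective on $\rho\neq0$, and $P_x(0)=1$. The lemma follows. ∎

*Proof of Theorem 3.2.* (a) By dominated convergence, $\Gamma(x;\lambda)\to Eg(X)$ as $\lambda\to\infty$. If $\Gamma(x;\cdot)$ is a polynomial, it therefore equals this constant. Define the finite signed measure $\nu(dy)=\{g(y)-Eg(X)\}\Pr(X\in dy)$. Then
$$\int e^{-s(y-x)^2/2}\,\nu(dy)=0\qquad\text{for all }s>0.$$
By uniqueness of Laplace transforms, reflection about $x$ sends $\nu$ to $-\nu$. If this happens at two points, $\nu$ is invariant under a nonzero translation. Being finite, it is then zero, contrary to C1.

(b) Sufficiency follows from (3.1). Conversely, Theorem 3.1 shows that the model is a Hermite model. By Lemma 6.5, for all but finitely many $x$, the degree of $R_x/P_x$ in $\rho$ equals the order of the model. The degree in $\lambda$ is the same, because $\rho$ is a Möbius function of $\lambda$. Since $S$ is infinite, the order is at most $d$. When $d=1$, the even number $\deg P$ must be zero, so $X$ is normal and $g$ is linear. In that case $\Gamma$ is affine in $\rho$, and so has the form $a+b/(c+\lambda)$.

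(c) Sufficiency again follows from (3.1). Conversely, the model is a Hermite model by Theorem 3.1. Any $q+1$ of the curves $\Gamma(\cdot;\lambda)$, $\lambda\in\Lambda$, are linearly dependent on $S$, and hence on $\mathbb R$. So it suffices to prove the following statement.

($*$) *In a Hermite model with $\deg P>0$, the curves $\Gamma(\cdot;\lambda)$ belonging to any infinite set of $\lambda$-values span an infinite-dimensional space.*

For $0<\rho<1$, the polynomial $x\mapsto P_x(\rho)$ has a complex root. By Lemma 6.5, this root is a pole of $\Gamma(\cdot;\lambda)$ for all but finitely many $\rho$. The members of a finite-dimensional space of rational functions have their poles in one finite set. If ($*$) failed, some $x_0\in\mathbb C$ would thus satisfy $P_{x_0}(\rho)=0$ for infinitely many $\rho$. This contradicts $P_{x_0}(0)=1$. ∎

The last lemma is a version, under C1, of the limit results of Song et al. (2021).

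**Lemma 6.6.** *Under C1 and C2, $\hat g_n(x;\lambda)\to\Gamma(x;\lambda)$ in probability for all $x$ and all $\lambda\ge0$. For $\lambda>0$,*
$$\hat g_n(x;\lambda)=\Gamma(x;\lambda)+\frac1n\sum_{i=1}^n\eta_{\lambda,i}+O_p(h^2+n^{-1}),$$
*where $\eta_{\lambda,i}$ is $\eta_\lambda$ evaluated at $(Y_i,Z_i)$.*

*Proof.* Let $\lambda>0$. Then $r=O(h^2)$, all $A_{nj}$ and $B_{nj}$ are $O_p(1)$, and $A_{n0}$ has a positive limit. Replacing the variance $h^2+\lambda\sigma_u^2$ by $\lambda\sigma_u^2$ changes the normal density by $O(h^2)$ uniformly. So (4.1) equals
$$\frac{\sum_iY_i\,\phi(x;Z_i,\lambda\sigma_u^2)}{\sum_i\phi(x;Z_i,\lambda\sigma_u^2)}+O_p(h^2).$$
The ratio of the two expectations is (1.1), and linearization gives the expansion.

Let $\lambda=0$, and let $f_Z$ be the density of $Z$. The functions $f_Z(z)E(Y^j\mid Z=z)$, $j=0,1,2$, are bounded and continuous, and $f_Z>0$. Hence $h^{-j}A_{nj}$ and $h^{-j}B_{nj}$ have variances $O(1/(nh))$. Their means tend to $f_Z(x)EV^j$ and $f_Z(x)\Gamma(x;0)EV^j$. Substitution in (4.1) finishes the proof. ∎

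*Proof of Theorem 4.1.* (a) Let $\mathcal B$ be a countable set of real analytic functions. Call a grid *free over $\mathcal B$* if its curves $\Gamma(\cdot;\lambda_1),\dots,\Gamma(\cdot;\lambda_K)$ are algebraically independent over $\mathbb R(\mathcal B)$. Since (iv) fails, a free grid can be constructed one coordinate at a time.

Take a linear basis of the algebra generated by $\mathcal B$, and multiply its elements by all monomials in the $K$ curves. A grid fails to be free exactly when the Gram determinant in $L_2[0,1]$ of finitely many of these products vanishes. There are countably many such determinants. Each is analytic in the grid and nonzero at a free grid. Hence almost every grid is free over $\mathcal B$.

Let $\mathcal B_0=\{\Gamma(\cdot;0)\}$, and consider a grid that is free over $\mathcal B_0$. Since $\Gamma(\cdot;0)$ is not constant, all $K+1$ components of $\boldsymbol\Gamma$ are algebraically independent. By analyticity, $\boldsymbol\Gamma(x)$ lies in the zero set of a given nonzero polynomial for only countably many $x$. So any rule $\Psi$ is continuous at $\boldsymbol\Gamma(x)$ for all but countably many $x$. By Lemma 6.6, the set in the theorem differs by a countable set from
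$$S(\boldsymbol\lambda,\Psi)=\{x:\ \Psi\text{ is active at }\boldsymbol\Gamma(x)\text{ and }\Psi(\boldsymbol\Gamma(x))=g(x)\}.$$
Call such a grid *exceptional* if $S(\boldsymbol\lambda,\Psi)$ has positive measure for some rule. Fix one such rule for each exceptional grid.

Say that two grids are *jointly free* if their $2K$ curves are algebraically independent over $\mathbb R(\mathcal B_0)$. Let $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ be jointly free exceptional grids, with rules $\Psi$ and $\Psi'$. Consider the semialgebraic set
$$\{(y_0,y,y')\in\mathbb R^{2K+1}:\ \Psi\text{ is active at }(y_0,y),\ \ \Psi(y_0,y)=\Psi'(y_0,y')\}.$$
It contains no open box, because on such a box $\Psi$ would depend on $y_0$ alone. It therefore lies in the zero set of a nonzero polynomial. It follows that $S(\boldsymbol\lambda,\Psi)\cap S(\boldsymbol\lambda',\Psi')$ is countable.

Lebesgue measure is $\sigma$-finite, so any family of pairwise jointly free exceptional grids is countable. Take a maximal such family, and let $\mathcal B$ consist of $\Gamma(\cdot;0)$ and the curves of its grids. An exceptional grid that is free over $\mathcal B$ could be added to the family, so there is none. We may thus take $\mathcal N$ to be the set of grids that are not free over $\mathcal B$.

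(b) By (a), only Hermite models with $\deg P>0$ remain. By ($*$), the linear span of a countable set contains $\Gamma(\cdot;\lambda)$ for only countably many $\lambda$. Repeat the proof of (a) for linear rules, replacing algebraic independence over $\mathbb R(\mathcal B)$ by linear independence modulo the span of $\mathcal B$. Linear rules are continuous everywhere. For jointly free grids, the difference of two active linear rules is a nonzero analytic function of $x$, so the two sets $S$ again have countable intersection. The rest of the argument is unchanged. ∎

*Proof of Theorem 4.2.* By Lemma 6.5, after excluding finitely many $x$ we may assume that $P(x)\ne0$ and that $P_x,R_x$ are coprime with largest degree $d$. Since $1/\rho$ is affine in $\lambda$,
$$\alpha(\lambda)=\frac{R_x(\rho)}{\rho^dP(x)},\qquad\beta(\lambda)=\frac{P_x(\rho)}{\rho^dP(x)}$$
are coprime polynomials in $\lambda$ of degree at most $d$. By (3.1), they satisfy $\alpha/\beta=\Gamma(x;\cdot)$, $\deg\beta=d$, $\beta(-1)=1$ and $\alpha(-1)=g(x)$. Also $\beta(\lambda_k)>0$ for every $k$.

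The pairs of polynomials of degree at most $d$ whose second member equals one at $-1$ form an affine space of dimension $2d+1$. Map each pair to the values of its ratio at $\lambda_1,\dots,\lambda_{2d+1}$. At $(\alpha,\beta)$, the derivative of this map in the direction $(\dot\alpha,\dot\beta)$ is
$$\dot y_k=\frac{\Delta(\lambda_k)}{\beta(\lambda_k)^2},\qquad\Delta=\beta\dot\alpha-\alpha\dot\beta,\qquad\deg\Delta\le2d.$$
If all $\dot y_k$ vanish, then $\Delta=0$, so $\beta$ divides $\dot\beta$. Since $\deg\beta=d$ and $\dot\beta(-1)=0$, this gives $\dot\beta=0$, and then $\dot\alpha=0$.

By the inverse function theorem, all data near $(\Gamma(x;\lambda_k))_k$ have an interpolant that depends smoothly on the data. It is unique, because two rational functions of degree at most $d$ that agree at $2d+1$ points are equal. By Lagrange's formula, the derivative of its value at $-1$ is
$$\Delta(-1)=\sum_{k=1}^{2d+1}\beta(\lambda_k)^2\,\dot y_k\prod_{j\ne k}\frac{1+\lambda_j}{\lambda_j-\lambda_k}=\sum_{k=1}^{2d+1}\omega_k\dot y_k.$$
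The variables $\eta_{\lambda_k}$ have mean zero and finite variance, and $\sqrt n\,h^2\to0$. Lemma 6.6, the multivariate central limit theorem and the delta method complete the proof. ∎
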